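# A Sharp Threshold for Gradient-Based Risk Minimization in Offline Inverse RL and Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Yoganarasimhan and Jain (2025) estimate rewards from offline behavior by minimizing a single risk: a negative log-likelihood plus a squared Bellman error. They prove a Polyak–Łojasiewicz (PL) inequality under a Jacobian condition that requires at least one parameter per sampled state-action pair. We determine exactly when this condition can be dropped.

Let $\beta$ be the discount factor, $\omega$ the weight on the Bellman error, and $p$ the expert's smallest choice probability at states that follow an anchor action. For an explicit function $\Gamma(p)\sim\log(1/p)$, the threshold is $\omega\beta\,\Gamma(p)=2$. Below it, no realizable convex class has a spurious stationary point, and stochastic gradient descent converges at a dimension-free rate. Above it, a rank deficiency of one can create a spurious local minimum. Moreover, every first-order method can need $\exp(\Omega(k/\log^2k))$ queries in dimension $k$, even with gradients accurate to $2^{-k}$. On the same instances, one gradient of the likelihood alone reveals the answer. For the original objective at $\beta=0.95$, the critical probability is about $1.6\%$.

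## 1 Introduction

Offline inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) estimation both seek the reward behind an agent's recorded decisions. Two kinds of information determine it. Choice frequencies give the differences between action values within a state. The Bellman equation at an *anchor action*, whose reward is known, gives their level. Many estimators use these two sources one after the other (Hotz and Miller, 1993).

Kang, Yoganarasimhan and Jain (2025), henceforth KYJ, combine them into one objective, the ERM-IRL risk, and minimize it with a gradient algorithm called GLADIUS. The risk is nonconvex. KYJ nevertheless obtain a PL inequality, provided that the Jacobian of the fitted values on the sample has full row rank. This holds only for models that can interpolate the data. It excludes a linear model with a few features on a large state space. The following question is therefore open:

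> *When can gradient methods minimize the ERM-IRL risk without a Jacobian condition?*

**Our contributions.** We show that the answer depends on one number, $\omega\beta\,\Gamma(p)$.

- If it is less than $2$, the risk increases along every ray from $Q^*$. Global convergence follows for every realizable convex class, on any state space (Theorem 3 and Corollary 4).
- If it exceeds $2$, KYJ's rank requirement cannot be lowered by even one. The dependence of their PL constant on the smallest Jacobian eigenvalue is also optimal (Theorem 5).
- If it exceeds $2$, changing the optimizer does not help. The Bellman term can cancel the likelihood gradient to exponential precision on almost all of the parameter space. This gives a nearly exponential lower bound for all first-order methods (Theorem 7).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 derives the threshold and the positive results. Section 5 gives the lower bounds. All proofs are in Appendix A.

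## 2 Related works

Table 1 places our results next to the guarantee of KYJ.

| Result | Function class | Condition on the expert | Conclusion |
|---|---|---|---|
| KYJ, Theorem 11 | Full-row-rank Jacobian | None | PL inequality |
| Theorem 3 | Any realizable convex class | $\omega\beta\Gamma(p)<2$ | No spurious stationary point |
| Theorem 5 | Realizable linear, any deficient rank | $\omega\beta\Gamma(p)>2$ | Spurious local minima occur |
| Theorem 7 | Realizable affine, $k$ parameters | $\omega\beta\Gamma(p)>2$ | $e^{\Omega(k/\log^2k)}$ queries needed |

*Table 1: Guarantees and lower bounds for the ERM-IRL risk.*

### 2.1 Bellman error minimization and inverse RL literature

Gradient descent on the Bellman error goes back to Baird (1995). Dai et al. (2018) prove convergence to a stationary point for a minimax version. Lee and Yang (2026) study the geometry of the soft Bellman residual and the convergence of gradient descent on it. Kang and Jang (2025) derive generalization bounds from the PL property.

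Other methods avoid the nonconvex sum. Some change the objective (Bas-Serrano et al., 2021; Garg et al., 2021). Others fit the policy first and then solve a linear Bellman equation (Geng et al., 2020; van der Laan et al., 2025). We know of no earlier threshold or query lower bound for the sum of the likelihood and the squared Bellman error.

### 2.2 Nonconvex optimization literature

The inequality in Theorem 3 is known as weak quasi-convexity or quasar-convexity (Hardt et al., 2018; Hinder et al., 2020). The passage from it to a convergence rate is standard.

Hiding a direction from a first-order oracle is a classical technique (Nemirovski and Yudin, 1983), and our oracle is similar to that of Shamir (2018). Shalev-Shwartz et al. (2017) give other tasks on which joint training is much harder than training in stages.

Lemma 2 uses an interpolation argument from the theory of Chebyshev systems (Karlin and Studden, 1966). Lemma 6 uses the duality between moment matching and polynomial inequalities, as in Wu and Yang (2016).

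## 3 Problem set-up and backgrounds

### 3.1 Setup: the ERM-IRL risk

An MDP has a measurable state space, finitely many actions, a transition kernel $P$, an initial law $\nu_0$, a bounded reward $r$ and a discount factor $\beta\in(0,1)$. For bounded $Q$, let
$$V_Q(s)=\log\sum_a e^{Q(s,a)},\qquad \pi_Q(a\mid s)=e^{Q(s,a)-V_Q(s)}.$$
The expert plays $\pi^*=\pi_{Q^*}$, where $Q^*$ is the unique bounded solution of $Q(s,a)=r(s,a)+\beta\,\mathbb E[V_Q(s')\mid s,a]$.

Each state has an anchor action $a_s$ with known reward. Write $Pg(s)=\mathbb E[g(s')\mid s,a_s]$, and define the anchor Bellman error
$$\delta_Q(s)=r(s,a_s)+\beta PV_Q(s)-Q(s,a_s).$$

As in KYJ, states are drawn from the expert's discounted occupancy $d^*$, which satisfies
$$d^*=(1-\beta)\nu_0+\beta\int\sum_a\pi^*(a\mid s)P(\cdot\mid s,a)\,d^*(ds).$$
Let $\mathbb E$ denote expectation under $d^*$, and let $\mathbb E_A[g]=\mathbb E[\pi^*(a_s\mid s)g(s)]$. Keeping only the anchor term in the last display gives
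$$\beta\,\mathbb E_A[Pg]\le \mathbb E[g]\qquad\text{for all } g\ge0. \tag{1}$$

**Definition 1 (Risk).** For $\omega>0$, let
$$\mathcal R(Q)=\mathbb E\Big[-\sum_a\pi^*(a\mid s)\log\pi_Q(a\mid s)\Big]+\omega\,\mathbb E_A[\delta_Q^2].$$

KYJ use $\omega=1$. We need both Kullback–Leibler divergences at each state:
$$K_Q(s)=\mathrm{KL}\big(\pi_Q(\cdot\mid s)\,\|\,\pi^*(\cdot\mid s)\big),\qquad L_Q(s)=\mathrm{KL}\big(\pi^*(\cdot\mid s)\,\|\,\pi_Q(\cdot\mid s)\big).$$
The excess risk is
$$\mathcal E(Q)=\mathcal R(Q)-\mathcal R(Q^*)=\mathbb E[L_Q]+\omega\,\mathbb E_A[\delta_Q^2].$$
We write $\mathcal E'(Q)[e]$ for its derivative in direction $e$, and $\mathcal E(\theta)$ for $\mathcal E(Q_\theta)$.

### 3.2 Function classes and choice probabilities

A class is *realizable* if it contains $Q^*$. It is *affine* if $Q_\theta=Q_0+\theta^\top\varphi$, and *linear* if also $Q_0=0$. A point $Q$ of a convex class is *stationary* if $\mathcal E'(Q)[\tilde Q-Q]\ge0$ for every $\tilde Q$ in the class. A stationary point or local minimum is *spurious* if $\mathcal E(Q)>0$.

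Let $J$ be the Jacobian of $Q_\theta$ on the $M$ state-action pairs at which the objective is evaluated. Assumption 5(ii) of KYJ requires $JJ^\top\succeq\mu_QI_M$ for some $\mu_Q>0$, and their PL constant is proportional to $\mu_Q$. We replace it with a condition on the expert.

**Assumption 1 (Choice floor $p$).** For some $p\in(0,1/2]$, there is a set $\mathcal S_A$ such that $P(\mathcal S_A\mid s,a_s)=1$ for every $s$, and $\pi^*(a\mid s)\ge p$ for every $s\in\mathcal S_A$ and every $a$.

## 4 Global convergence without Jacobian conditioning

### 4.1 The threshold

The starting point is an exact formula for the derivative of the risk along a ray from $Q^*$.

**Lemma 1 (Radial derivative).** For every bounded $Q$,
$$\mathcal E'(Q)[Q-Q^*]=\mathbb E[K_Q+L_Q]+2\omega\,\mathbb E_A\big[\delta_Q^2+\beta\,\delta_Q\,PK_Q\big].$$

Only the cross term can be negative, and its effect is at most quadratic in $K_Q$. The likelihood contributes $K_Q+L_Q$. The ratio of these two quantities decides which term prevails.

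**Definition 2 (Threshold function).** With $\mathrm{kl}$ denoting the divergence between Bernoulli laws, let
$$\Gamma(p)=\max_{p<q<1}\ \frac{\mathrm{kl}(q\|p)^2}{\mathrm{kl}(q\|p)+\mathrm{kl}(p\|q)}.$$

The ratio tends to zero at both endpoints, so a maximizer $q_p$ exists. We have $\Gamma(p)<\log(1/p)$. For fixed $q$, the ratio is asymptotic to $q\log(1/p)$ as $p\to0$. Hence $\Gamma(p)\sim\log(1/p)$.

**Lemma 2 (Two actions are the worst case).** Let $\pi,\pi^*$ be positive distributions on a finite set, with $\pi^*\ge p$. Then $K=\mathrm{KL}(\pi\|\pi^*)$ and $L=\mathrm{KL}(\pi^*\|\pi)$ satisfy $K^2\le\Gamma(p)(K+L)$. In particular, $\Gamma$ is nonincreasing.

### 4.2 Guarantees below the threshold

**Theorem 3 (No spurious stationary points).** Suppose Assumption 1 holds and $\omega\beta\Gamma(p)<2$. Put $\gamma=(2-\omega\beta\Gamma(p))/3$. Then every bounded $Q$ satisfies
$$\mathcal E'(Q)[Q-Q^*]\ge\gamma\,\mathcal E(Q). \tag{2}$$
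Consequently:

1. No realizable convex class has a spurious stationary point.
2. If an affine class has $Q_{\theta^*}=Q^*$ and $\mathcal E(\theta)\ge\mu\|\theta-\theta^*\|^2$, then it satisfies the PL inequality $\|\nabla\mathcal E(\theta)\|^2\ge\gamma^2\mu\,\mathcal E(\theta)$.

The growth condition in part 2 concerns identification, and it allows far fewer parameters than states. The next result does not need it.

**Corollary 4 (Dimension-free convergence).** Assume the conditions of Theorem 3. Let $\Theta$ be closed and convex with diameter $D$, and let $Q_{\theta^*}=Q^*$ for some $\theta^*\in\Theta$. Suppose $\|\nabla_\theta Q_\theta(s,a)\|\le B_1$ and $\|\nabla^2_\theta Q_\theta(s,a)\|_{\rm op}\le B_2$ everywhere.

Run $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta g_t)$ from $\theta_0\in\Theta$. Suppose that, given the past, $g_t$ has mean within $\tau$ of $\nabla\mathcal E(\theta_t)$ and second moment at most $G^2$. Then the expectation of $T^{-1}\sum_{t<T}\mathcal E(\theta_t)$ is at most
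$$\frac1\gamma\Big[\frac{D^2}{2\eta T}+\frac{\eta G^2}{2}+D\tau+(1+4\omega DB_1)D^2B_2\Big].$$

For affine classes $B_2=0$, and the best step size gives $(DG/\sqrt T+D\tau)/\gamma$. With deterministic transitions and fresh samples, the GLADIUS gradient is unbiased, so $\tau=0$. The term in $B_2$ covers nearly linear models such as wide networks. Neither $\mu_Q$ nor the number of states appears.

**Remark (Size of the threshold).** Numerically, $\Gamma(0.02)\approx1.95$, $\Gamma(0.016)\approx2.11$ and $\Gamma(0.01)\approx2.46$. For $\omega=1$, a floor of $2\%$ therefore suffices at every discount factor. At $\beta=0.95$ the critical floor is about $1.6\%$. In KYJ's bus-engine benchmark, a replacement anchor always leads to mileage 1, where their reported $Q^*$ gives $p\approx0.093$. No proof uses these numerical values.

## 5 Lower bounds above the threshold

### 5.1 The Jacobian condition cannot be weakened

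**Theorem 5 (Spurious minima).** Suppose $\omega\beta\Gamma(p)>2$, and let $n\ge3$ and $M=2n$. There is a deterministic MDP with $n$ states and two actions, in which $\pi^*\ge p$ at every state, with the following properties.

1. For each $k\in\{1,\dots,M-1\}$, some realizable linear class with Jacobian rank $k$ has a spurious strict local minimum. At that minimum, an action that the expert takes with probability $p$ receives probability greater than $q_p$.
2. There are constants $c,C>0$ such that, for every $\mu\in(0,1]$, some linear class of rank $M$ and some initial point $\theta_0$ satisfy
$$c\mu\le\lambda_{\min}(JJ^\top)\le C\mu,\qquad \|\varphi\|,\ \|\theta^*\|,\ \|\theta_0\|\le C,$$
and gradient descent with any step size $\eta\le c$ has $\mathcal E(\theta_t)\ge c$ for all $t\le c/(\eta\mu)$.

For example, take $\omega=1$, $\beta=0.95$ and $p=0.01$, so that $q_p\approx0.94$. In the construction, the true reward difference between the two actions at the affected state is about $-4.6$. At the spurious minimum it exceeds $+2.7$.

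**Remark (Finite samples and the boundary).** Transitions in this example are deterministic, so the empirical objective is the same function with empirical weights. It converges uniformly on compact sets. With probability tending to one, it therefore has a local minimum near the spurious one.

When $\omega\beta\Gamma(p)=2$, the same construction has a spurious stationary point. The strict inequality in Theorem 3 is thus necessary as well as sufficient.

### 5.2 No first-order method avoids the obstruction

Restarts or added noise can escape an isolated local minimum. To rule out such remedies, we turn the example into a plateau.

Extra states with zero Bellman error add convex logistic losses to the risk. The next lemma shows that a nonnegative combination of such losses can cancel the slope of a concave stretch to order $m$, using logits of size only $O(\log m)$. Let $\sigma(x)=1/(1+e^{-x})$.

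**Lemma 6 (Flattening).** Let $0<b\le1/2$. Let $g$ be real-analytic on $[-b,b]$, with $g>0$ and $g'<0$ there. For an integer $m$, put $B=(5/b)\log m$ and
$$\psi_u(t)=\sigma(B(u-t))-\sigma(B(u-1)).$$
There is a constant $C$ such that, for all large $m$, there exist $u_0,\dots,u_m\in[-b,b]$ and $c_0,\dots,c_m\ge0$ with $\sum_jc_j\le C$ and
$$\Big|g(t)-\sum_jc_j\psi_{u_j}(t)\Big|\le C(B|t|)^m\qquad\text{for }|t|\le1/B.$$

**Definition 3 (First-order method).** A $\tau$-*accurate oracle* takes $\theta$ in the unit ball of $\mathbb R^k$ and returns $\mathcal R(Q_\theta)$ and its gradient, each with error at most $\tau$. A *first-order method* is any randomized algorithm that accesses the instance through adaptive queries to this oracle and outputs a point of the ball. Its computation is unrestricted.

**Theorem 7 (Query lower bound).** Suppose $\omega\beta\Gamma(p)>2$. There are $c,C>0$, depending only on $(\omega,\beta,p)$, such that the following holds for all large $k$.

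There is a deterministic two-action MDP with $O(k^2)$ states that satisfies Assumption 1 and has $\pi^*\ge k^{-C}$ at every state. It carries a family of realizable affine classes on the unit ball of $\mathbb R^k$, with $|Q_0|,\|\varphi\|\le C\log k$ and $\|\theta^*\|=1$, such that:

1. Each class satisfies $\mathcal E(\theta)\ge c\,\|\theta-\theta^*\|^2/(k\log^2k)$.
2. In each class, the gradient of the likelihood term at $\theta=0$ is $-c'\theta^*$ for some $c'\ge c$.
3. For every first-order method making $T$ queries, there are a class in the family and a $2^{-k}$-accurate oracle for which the output $\hat\theta$ satisfies
$$\Pr\big[\mathcal E(\hat\theta)<c\big]\le2(T+1)\exp(-ck/\log^2k).$$

Below the threshold, Corollary 4 reaches any fixed accuracy with $\mathrm{polylog}(k)$ queries under the same norm bounds. The worst-case query complexity therefore jumps from polylogarithmic to nearly exponential at $\omega\beta\Gamma(p)=2$.

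**Remark (A floor at every state).** The very rare choices outside $\mathcal S_A$ serve only to make the tolerance exponentially small. With $\pi^*\ge p$ at every state, a simpler family gives success probability at most $2(T+1)e^{-c\tau^2k}$ for each tolerance $\tau\le1$. See Appendix A.6.

**Remark (Scope).** Theorem 7 does not say that IRL is hard on these instances. By part 2, a single behavioral-cloning gradient determines $\theta^*$. The information is lost when the two terms are added. Methods that inspect the features, individual transitions, or the two terms separately fall outside Definition 3.

## 6 Conclusion

The Jacobian condition of KYJ can be removed for all realizable convex classes exactly when $\omega\beta\Gamma(p)<2$. Above this threshold their rank requirement is optimal, and no first-order method is efficient in general.

The result also says how to choose the weight. The minimizer of the risk does not depend on $\omega$, so identification is unaffected by taking $\omega<2/(\beta\Gamma(p))$. The choice $\omega=1/\log(1/p)$ always qualifies and gives $\gamma\ge1/3$. Our positive results assume exact realizability and concern the population risk. The corresponding threshold under misspecification remains open.

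## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Put $h=Q-Q^*$ and $\Delta=V_Q-V_{Q^*}$. Brackets $\langle\cdot,\cdot\rangle$ denote sums over actions at a fixed state. Since $\log(\pi_Q/\pi^*)=h-\Delta$ and $\delta_{Q^*}=0$,
$$K_Q=\langle\pi_Q,h\rangle-\Delta,\qquad L_Q=\Delta-\langle\pi^*,h\rangle,\qquad \delta_Q(s)=\beta P\Delta(s)-h(s,a_s). \tag{3}$$

For bounded $e$, the derivative of $V_Q$ in direction $e$ is $\langle\pi_Q,e\rangle$. Boundedness justifies differentiating under the expectations, so
$$\mathcal E'(Q)[e]=\mathbb E\langle\pi_Q-\pi^*,e\rangle+2\omega\,\mathbb E_A\big[\delta_Q\big(\beta P\langle\pi_Q,e\rangle-e(s,a_s)\big)\big]. \tag{4}$$
Take $e=h$. By (3), $\langle\pi_Q-\pi^*,h\rangle=K_Q+L_Q$ and $\beta P\langle\pi_Q,h\rangle-h(s,a_s)=\delta_Q+\beta PK_Q$. ∎

### A.2 Proof of Lemma 2

We may assume $\pi\ne\pi^*$. Then $0<K<\log(1/p)$, so there is a unique $q\in(p,1)$ with $\mathrm{kl}(q\|p)=K$. It suffices to prove $L\ge\mathrm{kl}(p\|q)$. Put
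$$\rho=\pi/\pi^*,\qquad \rho_+=q/p,\qquad \rho_-=(1-q)/(1-p).$$

Fix an action $a$. Consider the test that reports 1 with probability $p/\pi^*(a)$ on seeing $a$, and otherwise reports 0. It reports 1 with probability $p$ under $\pi^*$, and with probability $p\rho(a)$ under $\pi$. Data processing gives $\mathrm{kl}(p\rho(a)\|p)\le K$. Hence $\rho(a)\le\rho_+$.

Next choose $\alpha_0,\alpha_1,\alpha_2$ so that
$$\chi(x)=-\log x+\alpha_0+\alpha_1x+\alpha_2x\log x$$
satisfies $\chi(\rho_-)=\chi'(\rho_-)=\chi(\rho_+)=0$. This is possible because $x\log x$ is strictly convex.

By Rolle's theorem, $\chi''(x)=(1+\alpha_2x)/x^2$ vanishes at some $x_*\in(\rho_-,\rho_+)$. So $\chi$ is convex on $(0,x_*]$ and concave afterwards. On $(0,x_*]$, it lies above its tangent at $\rho_-$, which is zero. On $[x_*,\rho_+]$, it is concave with nonnegative endpoint values. Thus $\chi\ge0$ on $(0,\rho_+]$, and
$$0\le\sum_a\pi^*(a)\chi(\rho(a))=L+\alpha_0+\alpha_1+\alpha_2K.$$
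On the other hand,
$$0=p\chi(\rho_+)+(1-p)\chi(\rho_-)=\mathrm{kl}(p\|q)+\alpha_0+\alpha_1+\alpha_2K.$$
Subtracting gives $L\ge\mathrm{kl}(p\|q)$. Monotonicity of $\Gamma$ follows by applying the inequality to Bernoulli pairs with a larger floor. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Put $S=\mathbb E[K_Q+L_Q]$. Jensen's inequality, (1) and Lemma 2 give
$$\beta\,\mathbb E_A[(PK_Q)^2]\le\beta\,\mathbb E_A\big[P(K_Q^2\mathbf 1_{\mathcal S_A})\big]\le\mathbb E[K_Q^2\mathbf 1_{\mathcal S_A}]\le\Gamma(p)S.$$
By Lemma 1 and completing the square,
$$\begin{aligned}\mathcal E'(Q)[Q-Q^*]-\gamma\mathcal E(Q)&\ge(1-\gamma)S+\omega\,\mathbb E_A\big[(2-\gamma)\delta_Q^2+2\beta\delta_QPK_Q\big]\\&\ge(1-\gamma)S-\frac{\omega\beta^2}{2-\gamma}\,\mathbb E_A[(PK_Q)^2]\\&\ge\Big(1-\gamma-\frac{\omega\beta\Gamma(p)}{2-\gamma}\Big)S.\end{aligned}$$
This is nonnegative because $(1-\gamma)(2-\gamma)\ge2-3\gamma=\omega\beta\Gamma(p)$. That proves (2).

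At a stationary point the left side of (2) is nonpositive, which gives part 1. Part 2 follows from
$$\gamma\mathcal E\le\|\nabla\mathcal E\|\,\|\theta-\theta^*\|\le\|\nabla\mathcal E\|\sqrt{\mathcal E/\mu}.$$

For the corollary, Taylor's theorem gives $\nabla_\theta Q_\theta^\top(\theta-\theta^*)=Q_\theta-Q^*+e$ with $\|e\|_\infty\le B_2D^2/2$. By (3), $|\delta_{Q_\theta}|\le2DB_1$. So (4) gives $|\mathcal E'(Q_\theta)[e]|\le(2+8\omega DB_1)\|e\|_\infty$. Together with (2), this yields
$$\nabla\mathcal E(\theta)^\top(\theta-\theta^*)\ge\gamma\mathcal E(\theta)-(1+4\omega DB_1)D^2B_2.$$

Projection is nonexpansive, so
$$2\eta\,g_t^\top(\theta_t-\theta^*)\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2\|g_t\|^2.$$
Given the past, the mean of $g_t^\top(\theta_t-\theta^*)$ is at least $\nabla\mathcal E(\theta_t)^\top(\theta_t-\theta^*)-D\tau$. Taking expectations and summing over $t<T$ proves the bound. ∎

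### A.4 Proof of Theorem 5

**A one-dimensional function.** Let $\vartheta=\log(p/(1-p))$, and define
$$L(x)=\mathrm{kl}\big(p\,\|\,\sigma(\vartheta+x)\big)=\log(1-p+pe^x)-px,\qquad K(x)=\mathrm{kl}\big(\sigma(\vartheta+x)\,\|\,p\big).$$
Then $xL'(x)=K(x)+L(x)$. Choose $x_0>0$ with $\sigma(\vartheta+x_0)=q_p$. Choose $\kappa$ so that $L(x_0)-\kappa x_0=-K(x_0)/2$, and put
$$F(x)=L(x)+\omega\beta\,(L(x)-\kappa x)^2.$$
Since $xF'=K+L+2\omega\beta(L-\kappa x)(K+L-\kappa x)$,
$$x_0F'(x_0)=\big(K(x_0)+L(x_0)\big)\big(1-\tfrac12\omega\beta\Gamma(p)\big)<0. \tag{5}$$

Also $F(x)\ge L(x)\to\infty$ as $x\to\infty$. So $F$ attains its minimum over $[x_0,\infty)$ at some $\bar x>x_0$. This local minimum is strict because $F$ is analytic and nonconstant. Moreover $F(\bar x)\ge L(\bar x)>0$.

**The MDP.** The states are $s_0,s_1,s_\bot$ and $n-3$ padding states. The actions are $0$ and $1$, and $0$ is the anchor. Action $0$ at $s_0$ leads to $s_1$. Every other state-action pair leads to $s_\bot$. The initial law is uniform on $s_0$ and the padding states. Every state has positive occupancy, and
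$$d^*(s_1)=\beta\,d^*(s_0)\,\pi^*(0\mid s_0).$$

Define $\phi(s_1,1)=1$ and $\phi(s_0,0)=\phi(s_0,1)=\beta(\kappa+p)$, with $\phi=0$ elsewhere. Set $Q^*=\vartheta\phi$ and define $r(s,a)=Q^*(s,a)-\beta V_{Q^*}(s')$. Then $Q^*$ solves the Bellman equation. The expert has $\pi^*(1\mid s_1)=p$ and is uniform at the other states.

**Coordinates.** On functions $h\in\mathbb R^M$, use the linear coordinates
$$x=h(s_1,1)-h(s_1,0),\qquad y=h(s_0,0)/\beta-h(s_1,0)-(\kappa+p)x,$$
together with $w\in\mathbb R^{M-2}$. The vector $w$ lists $h(s_0,1)-h(s_0,0)$, $h(s_1,0)$, and the entries of $h$ at $s_\bot$ and the padding states. The function $\phi$ has coordinates $(1,0,0)$.

For $h=Q-Q^*$, (3) gives $\Delta(s_1)=L(x)+h(s_1,0)+px$. Hence $\delta_Q(s_0)=\beta(L(x)-\kappa x-y)$, and
$$\mathcal E(Q)=d^*(s_1)\big[L(x)+\omega\beta(L(x)-\kappa x-y)^2\big]+W(w). \tag{6}$$
Here $W\ge0$ collects the likelihood terms away from $s_1$ and the Bellman terms away from $s_0$. These depend only on $w$.

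We have $W(0)=0$. Conversely, suppose $W(w)=0$. The likelihood terms make $h$ constant across actions at each state other than $s_1$. The Bellman term at $s_\bot$ then gives $h(s_\bot,\cdot)=0$, and the remaining Bellman terms give $w=0$.

**Part 1.** Take the span of $\phi$ and any $k-1$ of the $w$-coordinate directions. It contains $Q^*$. On it $y=0$, so $\mathcal E=d^*(s_1)F(x)+W(w)$. Thus $(\bar x,0,0)$ is a spurious strict local minimum, and $\pi_Q(1\mid s_1)=\sigma(\vartheta+\bar x)>q_p$ there.

If instead $\omega\beta\Gamma(p)=2$, the expression in (5) vanishes, and $(x_0,0,0)$ is a spurious stationary point.

**Part 2.** Let $Q_\theta$ have coordinates $(\theta^{(1)},\sqrt\mu\,\theta^{(2)},\theta^{(3)},\dots,\theta^{(M)})$. Its Jacobian is a fixed invertible matrix times $\mathrm{diag}(1,\sqrt\mu,1,\dots,1)$. This gives the bounds on $\lambda_{\min}(JJ^\top)$ and $\varphi$. We have $\theta^*=(\vartheta,0,\dots,0)$, and we start from $\theta_0=(\vartheta+\bar x,0,\dots,0)$. Since $\nabla W(0)=0$, the iterates keep $w=0$.

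By strict minimality and continuity, there is a box $|x-\bar x|\le b_1<\bar x$, $|y|\le b_2$ whose two faces $x=\bar x\pm b_1$ have risk strictly above the initial risk. Let $\Lambda$ bound the gradient and Hessian of (6) in $(x,y)$ within distance 1 of the box. Since $\mu\le1$, it also bounds them in $(\theta^{(1)},\theta^{(2)})$.

Take $\eta\le1/\Lambda$. A step from inside the box has length at most 1, and the risk along it never exceeds its starting value. The step changes $y$ by at most $\eta\mu\Lambda$. So for $t\le b_2/(\eta\mu\Lambda)$, the path keeps $|y|\le b_2$ and cannot reach either face. Inside the box, $\mathcal E\ge d^*(s_1)L(\bar x-b_1)>0$. None of these constants depends on $\mu$. ∎

### A.5 Proof of Lemma 6

Implied constants depend only on $g$ and $b$. Note that $e^{-B/2}\le e^{-bB}=m^{-5}$.

**Step 1: an integral representation.** For large $m$, the function $g$ is holomorphic and uniformly bounded near the rectangle $[-b,b]+i[-\pi/B,\pi/B]$. Define the real function
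$$\bar g(u)=\frac B{2\pi}\int_{-\pi/B}^{\pi/B}g(u+iy)\,dy.$$
As $m\to\infty$, $\bar g\to g$ and $\bar g'\to g'$ uniformly. So for large $m$ we have $\bar g(b)>0$, $\bar g(-b)=O(1)$ and $-\bar g'\ge c_*$ for a constant $c_*>0$.

Let $\xi(z)=1/(1-e^{-Bz})$. Its only pole in the strip $|\mathrm{Im}\,z|\le\pi/B$ is at $0$, with residue $1/B$. Also $\xi(u\pm i\pi/B)=\sigma(Bu)$. Apply the residue theorem to $g(z)\xi(z-t)$ on the rectangle. For real $|t|<b$, this gives
$$\begin{aligned}g(t)={}&\int_{-b}^b(-\bar g'(u))\,\sigma(B(u-t))\,du\\&+\frac B{2\pi}\int_{-\pi/B}^{\pi/B}\big[g(b+iy)\,\xi(b+iy-t)-g(-b+iy)\,\xi(-b+iy-t)\big]\,dy.\end{aligned} \tag{7}$$

**Step 2: duality.** We claim that the vector $(\bar g(-b),g(0),\dots,g^{(m-1)}(0))$ lies in the convex cone generated by
$$\big(1,\psi_u(0),\dots,\psi_u^{(m-1)}(0)\big),\qquad |u|\le b.$$
The generators form a compact set with first coordinate 1, so the cone is closed. Let $\alpha\in\mathbb R$ and $\mathcal Jf=\sum_{j<m}\alpha_jf^{(j)}(0)$ satisfy
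$$\alpha+\mathcal J\psi_u\ge0\qquad\text{for all }|u|\le b. \tag{8}$$
By the separation theorem, it suffices to show $\alpha\bar g(-b)+\mathcal Jg\ge0$.

Since $\xi'=B\xi(1-\xi)$, the derivative $\xi^{(j)}$ is a polynomial in $\xi$ of degree $j+1$. This polynomial vanishes at $0$, and also at $1$ if $j\ge1$. Therefore
$$\mathcal J\big[t\mapsto\xi(z-t)\big]=Y(\xi(z))$$
for a real polynomial $Y$ of degree at most $m$, with $Y(0)=0$ and $Y(1)=\alpha_0$.

Put $U=\alpha+Y$. If $U\equiv0$, then $\alpha=0$, and $\mathcal Jg=0$ by (7). Otherwise rescale so that $\max_{[0,1]}|U|=1$.

Markov's inequality states that $\max_{[0,1]}|R'|\le2m^2\max_{[0,1]}|R|$ for every polynomial $R$ of degree at most $m$. Iterating it gives $|U^{(j)}|\le(2m^2)^j$ on $[0,1]$. Taylor expansion then gives
$$|U(z)-U(x)|=O(m^{-3})\qquad\text{for }x\in[0,1],\ z\in\mathbb C,\ |z-x|\le2m^{-5}. \tag{9}$$

On the right side of the rectangle, $|\xi-1|\le2m^{-5}$. On the left side, $|\xi|\le2m^{-5}$. Apply $\mathcal J$ to (7), use (9), and write $\bar g(-b)=\bar g(b)-\int_{-b}^b\bar g'$. The result is
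$$\alpha\bar g(-b)+\mathcal Jg=\int_{-b}^b(-\bar g'(u))\,U(\sigma(Bu))\,du+\bar g(b)\,U(1)+O(m^{-3}). \tag{10}$$

**Step 3: positivity.** Condition (8) reads $U(\sigma(Bu))\ge Y(1)\,\sigma(B(u-1))$. Here $|Y(1)|=|U(1)-U(0)|\le2$ and $\sigma(B(u-1))\le m^{-5}$. The values $\sigma(Bu)$ cover $[m^{-5},1-m^{-5}]$. With (9), this gives $U\ge-O(m^{-3})$ on all of $[0,1]$.

For large $m$, it follows that $\max_{[0,1]}U=1$. By Markov's inequality, $U\ge1/2$ on a subinterval of length $1/(4m^2)$. At least half of this subinterval lies in $[m^{-5},1-m^{-5}]$. The map $u\mapsto\sigma(Bu)$ is $(B/4)$-Lipschitz, so $U(\sigma(Bu))\ge1/2$ on a subset of $[-b,b]$ of measure at least $1/(2Bm^2)$.

Thus (10) is at least $c_*/(4Bm^2)-O(m^{-3})$. This is positive for large $m$, since $B=O(\log m)$. The claim follows.

**Step 4: the error bound.** By Carathéodory's theorem, $m+1$ generators suffice. Their weights satisfy $\sum_jc_j=\bar g(-b)=O(1)$, and $g-\sum_jc_j\psi_{u_j}$ has a zero of order at least $m$ at $0$.

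Since $|\sigma(z)|\le1$ for $|\mathrm{Im}\,z|\le\pi/2$, this difference is holomorphic and $O(1)$ on the complex disc $|t|\le1/B$. The Schwarz lemma gives the stated bound. ∎

### A.6 Proof of Theorem 7

Constants below depend only on $(\omega,\beta,p)$.

**Step 1: a concave stretch.** Use the MDP of A.4 with $n=3$, and let $d_1$ be the occupancy of $s_1$ in it. We have $F'(0)=0$ and $F'(x_0)<0$. Apply the mean value theorem between $x_0$ and the last zero of $F'$ before $x_0$. This gives $x_1>0$ with $F'(x_1)<0$ and $F''(x_1)<0$.

The functions $Q^{(t)}=Q^*+x_1(1-t)\phi$ have excess risk $f(t)=d_1F(x_1(1-t))$. The derivative $g=f'$ satisfies $g>0$ and $g'<0$ on some interval $[-b,b]$ with $b\le1/2$. Apply Lemma 6 with $m=k$, so that $B=(5/b)\log k$.

**Step 2: a plateau.** For each $c_j>0$, add a state $\tilde s_j$ at which both actions lead to $s_\bot$. Set
$$Q^{(t)}(\tilde s_j,0)=0,\qquad Q^{(t)}(\tilde s_j,1)=B(t-u_j).$$
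Define the rewards there by the Bellman equation, so that $Q^*=Q^{(1)}$.

Give $s_0$ initial probability $\varrho$, and give $\tilde s_j$ initial probability $\varrho c_j/((1-\beta)B)$, where $\varrho$ normalizes the total. Then $\varrho\ge1/2$ for large $k$, and $d^*(\tilde s_j)=\varrho c_j/B$.

Anchors lead only to $s_1$ and $s_\bot$, so Assumption 1 holds. The expert's logits at the new states are at most $3B/2$ in absolute value, so all choice probabilities are at least $k^{-C}$.

The Bellman error at $\tilde s_j$ is zero for every $t$. The likelihood loss there has derivative
$$B\big[\sigma(B(t-u_j))-\sigma(B(1-u_j))\big]=-B\psi_{u_j}(t).$$
So the new excess risk $\Phi(t)=\mathcal E(Q^{(t)})$ satisfies $\Phi'=\varrho\,(g-\sum_jc_j\psi_{u_j})$. By Lemma 6,
$$|\Phi'(t)|\le C4^{-k}\quad\text{and}\quad|\Phi(t)-\Phi(0)|\le C4^{-k}\qquad\text{for }|t|\le1/(4B). \tag{11}$$

Also $L(0)=L'(0)=0$ and $L''>0$. So for a constant $\bar c>0$,
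$$\Phi(t)\ge\tfrac12d_1L(x_1(1-t))\ge\bar c\,(1-t)^2\qquad\text{for }|t|\le2. \tag{12}$$

**Step 3: the family.** Take $2(k-1)$ disjoint copies of this MDP, with equal initial weights. For $v\in\{\pm k^{-1/2}\}^k$, choose an orthonormal basis $e_1,\dots,e_{k-1}$ of $v^\perp$. Let $v_i$ range over the $2(k-1)$ vectors $v\pm e_l/(8B)$. On copy $i$, set
$$Q_\theta=Q^{(v_i^\top\theta)}.$$
This class is affine, and its offset and features have size $O(B)$. It is realizable with $\theta^*=v$, because $v_i^\top v=1$. Its excess risk is the average of $\Phi(v_i^\top\theta)$ over $i$.

Let $\theta_\perp$ be the component of $\theta$ orthogonal to $v$. On the unit ball, (12) gives
$$\mathcal E(\theta)\ge\bar c\,\Big[(1-v^\top\theta)^2+\frac{\|\theta_\perp\|^2}{64B^2(k-1)}\Big]. \tag{13}$$
This proves part 1.

The likelihood part of $\Phi$ is a sum of convex functions minimized at $t=1$. Its derivative at $0$ is therefore at most $-\tfrac12d_1x_1L'(x_1)<0$. The $v_i$ average to $v$, which proves part 2.

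**Step 4: the oracle.** Call $\theta$ *uninformative* if $|v^\top\theta|\le1/(8B)$. At such a point, $|v_i^\top\theta|\le1/(4B)$ for every $i$. By (11), the answer
$$\big(\mathcal R(Q^*)+\Phi(0),\ 0\big)$$
is $2^{-k}$-accurate there for large $k$. It does not depend on $v$. Let the oracle give this answer at uninformative points, and exact answers elsewhere.

Draw $v$ uniformly and fix the method's randomness. Run the method with the constant answer at every query. This produces $T$ queries and one output, all independent of $v$.

By Hoeffding's inequality, each of these points fails to be uninformative with probability at most $2\exp(-k/(128B^2))$. If all are uninformative, the real run coincides with this one, and (13) gives $\mathcal E(\hat\theta)\ge\bar c/4$. A union bound, followed by averaging over the method's randomness and over $v$, proves part 3. ∎

**The variant with a floor at every state.** Use the three-state MDP alone, with $Q_\theta=Q^*+\bar x(1-v^\top\theta)\phi$. The excess risk is $\bar f(v^\top\theta)$, where $\bar f(t)=d_1F(\bar x(1-t))$. Since $F'(\bar x)=0$, there is $C\ge2$ with $|\bar f'(t)|\le C|t|$ on $[-1,1]$.

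For $\tau\le1$, a constant answer is therefore $\tau$-accurate whenever $|v^\top\theta|\le\tau/C$. At such points $\mathcal E\ge d_1L(\bar x/2)>0$. The argument of Step 4 bounds the success probability by $2(T+1)\exp(-k\tau^2/(2C^2))$. ∎
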